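\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Resolvents of a product of three marginals]{Algebraic and non-holonomic resolvents of a product of three marginals of a random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
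Dartois showed that the limiting resolvent of a product of two marginals of a Gaussian tensor solves an algebraic equation of degree six, in the regime where two subsystems are large and the others have fixed dimension. We determine how far this extends to the positive product $V_1^{1/2}V_2^{1/2}V_3V_2^{1/2}V_1^{1/2}$ of three marginals. We work in the same regime, and the marginals are identified subsystem by subsystem, a shared subsystem being identified with itself. The resolvent is algebraic if and only if every subsystem kept in $V_2$ is also kept in $V_1$ or in $V_3$. In every other case it satisfies an algebraic differential equation of order six and none of smaller order. It is then not holonomic, and it cannot be expressed by algebraic operations, integrals and solutions of linear differential equations. This occurs along a family that joins the cube of a Mar\v cenko--Pastur law to its free multiplicative cube, although both ends have algebraic resolvents.
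\end{abstract}

\maketitle

\noindent{\bf Keywords:} random tensors, marginals, random matrix products, free probability, resolvent, holonomic functions, differential algebra

\section{Introduction}

We take up a question left by \cite{Dar}. That paper considers a Gaussian tensor $X\in\cH_A\otimes\cH_B\otimes\cH_C\otimes\cH_D$ and the product $V_{AB}^{1/2}V_{AC}V_{AB}^{1/2}$ of two of its marginals. Its main theorem concerns the unbalanced regime of \cite{DLN}, where $\cH_A$ and $\cH_D$ have large proportional dimensions and $\dim\cH_B=\dim\cH_C=m$ is fixed. The limiting law is the square of a Mar\v cenko--Pastur law at $m=1$ and its free multiplicative square at $m=\infty$. Both have algebraic resolvents, and \cite{Dar} shows that the same holds in between: the resolvent solves an equation of degree six, which is solvable by radicals. General marginals of multipartite tensors are listed there as a next step. How far can such an exact solution go?\\

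In this letter we answer this question for three marginals, in the same regime. Iterating the product of \cite{Dar} gives the positive matrix
$$P=V_1^{1/2}V_2^{1/2}V_3V_2^{1/2}V_1^{1/2}.$$
Each $V_i$ keeps $A$ and some small subsystems, and traces out $D$. We assume that the marginals are \emph{aligned}: they are identified subsystem by subsystem, and a shared subsystem is identified with itself. If every subsystem of $V_2$ is also kept in $V_1$ or $V_3$, the limiting resolvent $W(z)$ of $P$ is algebraic (Proposition \ref{prop:covered}). Our main result, Theorem \ref{thm:main}, treats all other aligned triples, for all values of the dimensions. It says that $W,W',\dots,W^{(5)}$ are algebraically independent, even over any field built from $\bC(z)$ by solving algebraic and linear differential equations. This lower bound is sharp, since $W$ satisfies an algebraic differential equation of order six.

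The basic example is the triple $V_{AB_1},V_{AB_2},V_{AB_3}$ with $\dim\cH_{B_i}=m$. It gives the cube of a Mar\v cenko--Pastur law at $m=1$ and the free multiplicative cube at $m=\infty$, both with algebraic resolvents. For no integer $m\ge2$ is the resolvent algebraic, or even holonomic (a solution of a linear differential equation with polynomial coefficients).\\

Algebraic resolvents are the rule for Gaussian models. They occur for products of two coupled Gaussian matrices \cite{AS,SZ}, and for all matrix polynomials in free variables with algebraic laws \cite{SS,And}. These results do not apply to $P$, because cyclicity of the trace does not remove the factors $V_2^{1/2}$. Our criterion says exactly when these factors matter. Non-holonomic moment sequences are known for random walks on some linear groups \cite{GP}, and differentially algebraic, non-holonomic series appear in the enumeration of planar maps \cite{BC}. We know of no earlier result on the nature of the resolvent of $P$.

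The equations for $W$ come from subordination \cite{Bia,BMS}. They contain one abelian integral, evaluated at six points which depend on $z$. We show that the six constants of integration can be varied independently, and that $W$ depends on all of them. The use of differential forms for this purpose is due to Ax \cite{Ax}. Rosenlicht \cite{Ros} proved that certain implicit transcendental equations have no closed-form solutions; see \cite{BK} for Ax's theorem with elliptic integrals, and \cite{PT,JK} for recent work in this direction.\\

Two problems are left open: 1. To find the criterion for four or more marginals, where several square roots interact. 2. To write down the differential equation of order six, of which we only prove the existence.\\

\noindent\textbf{Organization of the paper:} Section \ref{sec:model} describes the limit of the marginals, derives a finite system for $W$, and settles the algebraic case. Section \ref{sec:uncovered} states and proves Theorem \ref{thm:main}, which follows from Lemma \ref{lem:periods} and Propositions \ref{prop:six} and \ref{prop:indep}.

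\section{The limiting model and the covered case}\label{sec:model}

\subsection{Freeness with amalgamation}
Let $X\in\cH_A\otimes\cH_{B_1}\otimes\cdots\otimes\cH_{B_n}\otimes\cH_D$ have independent standard complex Gaussian entries. The dimensions of the $\cH_{B_l}$ are fixed and at least $2$.

\begin{definition}
Let $I_1,I_2,I_3$ be lists of the same length, each made of distinct subsystems among the $B_l$. They are \emph{aligned} if entries in the same position have the same dimension, and a subsystem occurring in two lists has the same position in both. The triple is \emph{covered} if $I_2\subseteq I_1\cup I_3$, and \emph{uncovered} otherwise.
\end{definition}

We fix aligned lists, and identify spaces in the same position through their standard bases. The marginal on $A$ and $I_i$ is $V_i=G_iG_i^*$, where $G_i$ is the corresponding $N\times N'$ flattening of $X$. The dimensions of $\cH_A$ and $\cH_D$ tend to infinity with $N'/N\to c\in(0,\infty)$. The resolvent is
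$$W(z)=\sum_{k\ge0}M_kz^{-k-1},\qquad M_k=\lim N^{-3k-1}\,\bE\Tr(P^k).$$

Let $m_0$ be the product of the dimensions over the positions where the three lists all differ. For $i=1,2,3$, let $m_i$ be the product over the positions where the two other lists agree and $I_i$ differs from them. The triple is covered if and only if $m_0=m_2=1$.

We absorb the subsystems common to all lists in $A$ and the unused ones in $D$, and merge positions of the same kind. Besides $A$ and $D$, the tensor then has a group of three legs of dimension $m_0$, and a group of two legs of dimension $m_i$ for each $i$. On the first group we order the column indices by
$$G_1[k|l,l']=X_{kll'},\qquad G_2[k|l,l']=X_{lkl'},\qquad G_3[k|l,l']=X_{ll'k},$$
and we let $F$ be the operator on the column space which exchanges $l$ and $l'$. On a group of two legs, $G_i[k|l]$ is $X_{kl}$ or $X_{lk}$. The covariance of $X$ factorizes over the groups. Contracting the Kronecker symbols gives, for $\varepsilon\in\{0,1\}$,
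\begin{equation}\label{eq:cov}
\bE(G_i^*G_j)=N\rho_{ij},\qquad \bE(G_iF^\varepsilon G_j^*)=\Tr(F^\varepsilon\rho_{ij})\,1,
\end{equation}
where $\rho_{ii}=1$, $\rho_{ji}=\rho_{ij}$ and
$$\rho_{12}=\frac1{m_0m_1m_2},\qquad \rho_{23}=\frac1{m_0m_2m_3},\qquad \rho_{13}=\frac{F}{m_0m_1m_3}.$$

The limit lives in a von Neumann algebra $\cA$ with a trace $\varphi$. It contains complementary projections $p$ (rows) and $q$ (columns), and a self-adjoint $F$ with $F^2=q$, such that $\varphi(p)=1$, $\varphi(q)=c$ and $\varphi(F)=c/m_0$. Let $\cB$ be the span of $p,q,F$, and $E$ the conditional expectation onto $\cB$. A family $g_i\in p\cA q$ is \emph{circular with covariance $\rho_{ij}$} if its only non-zero $\cB$-valued free cumulants are the second order ones
$$E(g_i^*g_j)=\rho_{ij}q,\qquad E(g_iF^\varepsilon g_j^*)=\varphi(F^\varepsilon\rho_{ij}q)\,p.$$
For such a family we set
$$g=g_2,\qquad a=(gg^*)^{1/2},\qquad h_1=\rho_{12}^{-1}g_1-g,\qquad h_3=\rho_{23}^{-1}g_3-g.$$
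We write $1$ for the unit of either corner $p\cA p$ or $q\cA q$.

\begin{proposition}\label{prop:limit}
For $k\ge1$ we have $M_k=(\rho_{12}\rho_{23})^{2k}\varphi((TT^*)^k)$, where $T=(g+h_1)^*a(g+h_3)$. The pair $(h_1,h_3)$ is free from $g$ over $\cB$. It is circular with covariance $\left(\begin{smallmatrix}s_1&S\\S&s_3\end{smallmatrix}\right)$, where
$$s_1=\rho_{12}^{-2}-1,\qquad s_3=\rho_{23}^{-2}-1,\qquad S=m_0m_2^2F-1.$$
Moreover $a^2$ has the Mar\v cenko--Pastur law $\mathrm{MP}_c$, and $S$ is free from $g^*g$ in $(q\cA q,\varphi/c)$.
\end{proposition}

\begin{proof}
Each $G_i$ is an array of fixed size, whose entries come from one finite family of independent large Ginibre matrices. Hence only non-crossing Wick pairings survive in the limit \cite{Shl}. Such a pairing is evaluated by removing adjacent pairs with \eqref{eq:cov}. So $F$ and the $G_i/\sqrt N$ converge in $*$-moments to $F$ and the $g_i$. The norms $\|G_i\|/\sqrt N$ have bounded moments and exceed $2+\sqrt c$ with exponentially small probability. We may therefore approximate the square root uniformly by polynomials, which gives $M_k=\varphi((g_1g_1^*ag_3g_3^*a)^k)$.

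By bilinearity the $h_i$ have the stated covariance, and their mixed cumulants with $g$ vanish. The last sentence is the Mar\v cenko--Pastur theorem, together with the asymptotic freeness of a Wishart matrix from a deterministic one.
\end{proof}

Put $\lambda=m_0m_2^2$ and $b=m_2^2-1$. The Stieltjes transform of $S+1$ is $(z+m_2^2)/(z^2-\lambda^2)$. Hence the series $\kappa(w)=\sum_{k\ge1}\kappa_kw^{k-1}$ of the free cumulants of $S$ satisfies
\begin{equation}\label{eq:kappa}
\kappa(w)=b+w\bigl(\lambda^2-(\kappa(w)+1)^2\bigr).
\end{equation}
In particular $\kappa_1=m_2^2-1$ and $\kappa_2=m_2^4(m_0^2-1)$. Thus $\kappa=0$ exactly in the covered case.

\subsection{Equations for the resolvent at large $N$}
Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $s=\diag(s_1,s_3)$ and $\mathbf g=\diag(g+h_1,g+h_3)$. We write $Y^d$ and $Y^o$ for the diagonal and off-diagonal parts of a $2\times2$ matrix $Y$. With a formal variable $x$ and $\xi=x^3$, define
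$$\mathbf Q=\sum_{k\ge0}(\mathbf g^*\xi\sigma a\,\mathbf g)^k,\qquad \mathbf R=\sum_{k\ge0}\xi\sigma a\,(\mathbf g\mathbf g^*\xi\sigma a)^k.$$
Applying $\varphi$ entrywise gives the scalar $2\times2$ matrices $Q=\varphi(\mathbf Q)/c$ and $R=\varphi(\mathbf R)$. By Proposition \ref{prop:limit},
\begin{equation}\label{eq:WQ}
zW(z)=1+\frac c2(\Tr Q-2),\qquad z=(\rho_{12}\rho_{23})^2x^{-6}.
\end{equation}
Let $Z=\kappa(QR^o)$. It satisfies the first of the following equations, and the other two define $\Sigma$ and $\Gamma$:
\begin{equation}\label{eq:sys1}
Z=b+QR^o\bigl(\lambda^2-(Z+1)^2\bigr),\qquad \Sigma=sR^d+R^oZ,\qquad \Gamma=csQ^d+c(ZQ)^o.
\end{equation}
We also put
$$U=(1-\Sigma)^{-1},\qquad \Phi(u)=\sigma-x^2u\,\Gamma-u^3U.$$
At $x=0$ we have $\det\Phi(u)=u^6-1$. So $\det\Phi$ has six simple roots $u_j\in\bC[[x]]$, with $u_j(0)=\zeta^j$, where $\zeta=e^{i\pi/3}$ and $j=0,\dots,5$. Set
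$$t_j=\frac{u_j}x,\qquad \Pi_j=-\frac{\operatorname{adj}\Phi(u_j)}{u_j(\det\Phi)'(u_j)}=\frac{\sigma+\zeta^{3j}}6+O(x).$$
Finally, let $\nu$ be the law of $a$, and
$$f(t)=\int\frac{\ell}{t-\ell}\,d\nu(\ell)\in t^{-1}\bC[[t^{-1}]].$$

\begin{proposition}\label{prop:system}
With $f_j=f(t_j)$, we have
\begin{equation}\label{eq:sys2}
R=x^2\sum_ju_j\Pi_jf_j,\qquad Q=U+\frac1c\,U\Bigl(\sum_ju_j^3\Pi_jf_j\Bigr)U,\qquad\det\Phi(u_j)=0.
\end{equation}
The system \eqref{eq:sys1}--\eqref{eq:sys2}, in the unknowns $R,Z,\Sigma,Q,\Gamma,u_j$, has an invertible Jacobian at this solution.
\end{proposition}

\begin{proof}
We use the following fact twice \cite{NSS}. If some letters are free over $\cB$ from an algebra $\cN\supseteq\cB$, their $\cN$-valued cumulants are their $\cB$-valued cumulants, with $E$ applied to the coefficients between the letters. The conditional expectation $E_\cN$ of a word is thus a sum over the possible outer blocks of a non-crossing partition of these letters. Each subword enclosed by an outer block is replaced with its expectation.

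First let $\cN$ be generated by $\cB$ and $g$, and let the letters be the $h_i,h_i^*$. All blocks are pairs. An outer pair $h^*\cdots h$ encloses an arbitrary word of $\mathbf R$, and has total weight $sR^d+SR^o$. An outer pair $h\cdots h^*$ encloses an arbitrary word of $\mathbf Q$, and has total weight $\Gamma'=csQ^d+\varphi(S\mathbf Q)^o$. Let $J(t)=\xi t\sigma(1-\Gamma'\xi t\sigma)^{-1}$. Summing over sequences of outer pairs gives
$$E_\cN\mathbf Q=\bigl(1-sR^d-SR^o-g^*J(a)g\bigr)^{-1},\qquad E_\cN\mathbf R=J(a)+J(a)g\,(E_\cN\mathbf Q)\,g^*J(a).$$

Next we work in $q\cA q$, over the scalars, with the letter $S$ and the algebra generated by $|g|=(g^*g)^{1/2}$. Note that $g^*J(a)g=|g|^2J(|g|)$. In the expansion of $E_\cN\mathbf Q$, an outer block of $k$ letters $S$ has weight $\kappa_kR^o(QR^o)^{k-1}$, and these weights add up to $R^oZ$. So the conditional expectation of $\mathbf Q$ on the algebra of $|g|$ is $(U^{-1}-|g|^2J(|g|))^{-1}$. Decomposing according to the block of the first letter also gives $\varphi(S\mathbf Q)=cZQ$. Hence $\Gamma'=\Gamma$.

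With $u=xt$, the Woodbury identity gives
$$(U^{-1}-t^2J)^{-1}=U+u^3\,U\Phi(u)^{-1}U,\qquad J+t^2J(U^{-1}-t^2J)^{-1}J=x^2u\,\Phi(u)^{-1}.$$
By traciality, each entry of $R-\varphi(J(a))$ is a sum of traces of entries of $E_\cN\mathbf Q$ against functions of $|g|$. Also $\varphi(|g|^k)=\varphi(a^k)$ for $k\ge1$. Therefore
\begin{equation}\label{eq:int}
R=x^2\int u\,\Phi(u)^{-1}d\nu(t),\qquad Q=U+\frac1c\,U\Bigl(\int u^3\Phi(u)^{-1}d\nu(t)\Bigr)U.
\end{equation}
For $k=1,3$, the function $u^{k-1}\Phi(u)^{-1}$ vanishes at infinity. Its partial fraction expansion gives $u^k\Phi(u)^{-1}=\sum_ju_j^k\Pi_j\,t/(t_j-t)$, and \eqref{eq:sys2} follows.

The expression $f(u_j/x)$ is a power series in $x$ and $u_j-\zeta^j$, divisible by $x$. So at $x=0$, \eqref{eq:sys2} reads $R=0$, $Q=U$, $\det(\sigma-u_j^3U)=0$. There the Jacobian is block triangular in the order $R,Z,\Sigma,Q,\Gamma,u_j$, with invertible diagonal blocks.
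\end{proof}

\begin{proposition}\label{prop:covered}
For an aligned and covered triple, and every $c\in(0,\infty)$, the resolvent $W$ is algebraic over $\bC(z)$.
\end{proposition}

\begin{proof}
Here $Z=0$, so $\Sigma=sR^d$ and $\Gamma=csQ^d$ are diagonal. The diagonal entries of $\Phi(u)^{-1}$ are then odd in $u$. In the diagonal parts of \eqref{eq:int} we may thus replace $\nu$ by its symmetrization. This replaces $f(t)$ by the algebraic function $t^2W_{\mathrm{MP}}(t^2)-1$, where $W_{\mathrm{MP}}$ is the Stieltjes transform of $\mathrm{MP}_c$. We obtain a closed system of algebraic equations for $R^d,\Sigma,Q^d,\Gamma,u_j$, whose Jacobian is invertible for the same reason as above. Its solution is therefore algebraic over $\bC(x)$, and we conclude by \eqref{eq:WQ}.
\end{proof}

\section{The uncovered case}\label{sec:uncovered}

\subsection{Differential order of the resolvent}
The series $W$ is the Stieltjes transform of a compactly supported measure. We regard it as a function on any disc which avoids the support. A \emph{linear tower} is a field of meromorphic functions on this disc, obtained from $\bC(z)$ in finitely many steps of the following two kinds. One may adjoin a function algebraic over the current field, or the entries of a fundamental matrix of a linear differential system with coefficients in it. Every expression built from algebraic operations, primitives and substitutions into holonomic functions lies, on a small disc, in a linear tower. This includes exponentials, logarithms and hypergeometric functions.

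\begin{theorem}\label{thm:main}
Let the triple be aligned and uncovered, and let $c\in(0,\infty)$.
\begin{enumerate}
\item The functions $W,W',\dots,W^{(6)}$ are algebraically dependent over $\bC(z)$.
\item The functions $W,W',\dots,W^{(5)}$ are algebraically independent over every linear tower.
\end{enumerate}
In particular $W$ is neither algebraic nor holonomic, and the moments $M_k$ satisfy no non-trivial linear recurrence with polynomial coefficients.
\end{theorem}

The moments can still be computed recursively from \eqref{eq:sys1} and \eqref{eq:int}. For the triple $V_{AB_1},V_{AB_2},V_{AB_3}$ we have $m_0=m$ and $m_1=m_2=m_3=1$. With $c=1$ and $y=1/m$, one finds
$$M_1=1+2y^2+2y^4+\frac{64}{9\pi^2}\,y^2(1-y^2).$$

From now on the triple is uncovered. Thus $\kappa\ne0$, and $s_0=(s_1+s_3)/2$ is positive.\\

\noindent{\bf The abelian integral.}
Let $\ell_\pm=|1\pm\sqrt c|$ and $\Delta(t)=(t^2-\ell_-^2)(t^2-\ell_+^2)$, and let
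$$v(t)=\sqrt{\Delta(t)}=t^2-(1+c)+O(t^{-2}).$$
The Mar\v cenko--Pastur density gives $f(t)=\int_{\ell_-}^{\ell_+}\varrho(\ell)(t-\ell)^{-1}d\ell$, with $\varrho=\sqrt{-\Delta}/\pi$. Integrating by parts and using $\Delta\varrho'=\frac12\Delta'\varrho$, we get
$$r(t):=\Delta f'-\tfrac12\Delta'f=\int_{\ell_-}^{\ell_+}\frac{(\Delta(t)-\Delta(\ell))\varrho'(\ell)-\frac12(\Delta'(t)-\Delta'(\ell))\varrho(\ell)}{t-\ell}\,d\ell .$$
So $r$ is a polynomial, of degree at most $2$ because $f=O(1/t)$. On the smooth projective model $\mathcal C$ of the curve $v^2=\Delta(t)$, consider the differentials
$$\omega=\frac{dt}v,\qquad\eta=d\Bigl(\frac fv\Bigr)=\frac{r(t)\,dt}{v^3}.$$

Let $\bK\subset\bC((x))$ be the field generated over $\bC$ by $x$, the unknowns of Proposition \ref{prop:system}, the $f_j$ and the $v_j=v(t_j)$. For $e\in\bC^6$ we define in $\Omega_{\bK/\bC}$ the closed forms
$$\omega_e=\sum_je_j\frac{dt_j}{v_j},\qquad\eta_e=\sum_je_j\frac{r(t_j)\,dt_j}{v_j^3},\qquad\theta_e=d\Bigl(\sum_je_j\frac{f_j}{v_j}\Bigr)-\eta_e=\sum_je_j\theta_j .$$
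We write $\bar e$ for the complex conjugate of $e$, and $\hat e_k=\sum_je_j\zeta^{jk}$. Passing from $e$ to $\bar e$ replaces $\hat e_k$ by the conjugate of $\hat e_{-k}$. A form is \emph{logarithmic} if it is a $\bC$-linear combination of forms $dh/h$.

\begin{lemma}\label{lem:periods}
There is a constant $\gamma$, depending only on $c$, with the following property. Let $\bL\subseteq\bM$ be finitely generated extensions of $\bC$ with $\bK\subseteq\bM$. Then in $\Omega_{\bM/\bL}$:
\begin{enumerate}
\item[(a)] if $\eta_e$ is exact, then $\omega_e=\omega_{\bar e}=0$;
\item[(b)] if $\beta$ is logarithmic and $\eta_e+\beta$ is exact, then $\beta=-\gamma\omega_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Realize $\bL\subseteq\bM$ by a dominant morphism of complex varieties. A relative form is zero when it vanishes on the components of the general fibre. We may therefore assume that $\bL=\bC$, and that the $(t_j,v_j)$ are rational maps from a smooth projective variety $\mathcal Y$ to $\mathcal C$. Constant maps contribute nothing.

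Suppose that a form $\sum_ic_i\,dh_i/h_i$ has no residue along any prime divisor of $\mathcal Y$. Then $(c_i)$ solves a linear system with integer coefficients, so it is a complex combination of integer solutions $(n_i)$. For each of these, $\prod h_i^{n_i}$ is constant. Hence the form is zero, and so is the form with coefficients $\bar c_i$.

Now continue $f$ and $v$ along a circle $|t|=\ell$, with $\ell_-<\ell<\ell_+$. The function $v$ returns to itself. The circle crosses the cut of $f$ once, so $f$ becomes $f\pm2v$ by the Sokhotski--Plemelj formula. Thus $\eta$ has period $\pm2$ on this cycle.

Let $c=1$. Then $\mathcal C$ is rational. The only poles of $\omega$ are simple and lie at the two points over $t=0$, so $\omega$ is a constant multiple of some $dh/h$. The form $\eta$ is regular at infinity. It has no residue at the branch points, being odd under $v\mapsto-v$. Its residues over $t=0$ are opposite, and non-zero because of the period just found. So $\eta-\gamma\omega$ is exact for some $\gamma\ne0$. Exact forms have no residues, and (a) and (b) follow from the second paragraph.

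Let $c\ne1$. Then $\mathcal C$ is elliptic, and the maps $(t_j,v_j)$ extend to morphisms $\pi_j:\mathcal Y\to\mathcal C$. The form $\omega$ is holomorphic. The form $\eta$ has poles only at the branch points, with no residues. So $\eta_e$ has no residues, and (b) holds with $\gamma=0$.

A loop around $[\ell_-,\ell_+]$ completes the above cycle to a homology basis. The period of $\eta$ on this loop is $0$, since $f/v$ is single-valued along it. Hence the cohomology class of $\eta$ is real and non-zero, that is $[\eta]=\mu[\omega]+\bar\mu[\bar\omega]$ with $\mu\ne0$. If $\eta_e$ is exact, the class $\sum e_j\pi_j^*[\eta]$ vanishes on a dense Zariski open subset of $\mathcal Y$. Restriction to such a subset is injective on $H^1$, so
$$\mu[\omega_e]+\bar\mu[\overline{\omega_{\bar e}}]=0\quad\text{in }H^1(\mathcal Y,\bC).$$
The Hodge decomposition gives (a).
\end{proof}

\noindent{\bf Constants of integration.}
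By the definition of $r$ we have $f'(t_j)\in\bK$, and
\begin{equation}\label{eq:df}
df_j=f'(t_j)\,dt_j+v_j\theta_j .
\end{equation}
The system \eqref{eq:sys1}--\eqref{eq:sys2} is rational in $x$, the unknowns and the $f_j$. Differentiate it and insert \eqref{eq:df}. Since the Jacobian is invertible,
\begin{equation}\label{eq:span}
dx,\theta_0,\dots,\theta_5\quad\text{span}\quad\Omega_{\bK/\bC}.
\end{equation}
The derivation $\partial=d/dx$ satisfies $\theta_j(\partial)=0$. By \eqref{eq:span} it preserves $\bK$.

We recall an argument of Ax \cite{Ax}. Let $\bL\subseteq\bM$ be differential fields with constants $\bC$. Then $\partial$ acts on $\Omega_{\bM/\bL}$ by $\partial(h\,dk)=\partial h\,dk+h\,d(\partial k)$, and the forms it kills are called \emph{horizontal}. The space of $\bM$-linear relations between given horizontal forms is stable under $\partial$. Its reduced echelon basis therefore has constant entries. So \emph{the linear relations between horizontal forms are generated by relations over $\bC$}.

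The forms $dx$ and $\theta_j$ are closed and take constant values on $\partial$. By Cartan's formula they are horizontal. Evaluating on $\partial$ shows that no relation between them involves $dx$. Let
$$\mathcal E=\{e\in\bC^6:\theta_e=0\},\qquad\Lambda=\Bigl\{C\in\bC^6:\sum_je_jC_j=0\text{ for all }e\in\mathcal E\Bigr\}.$$
For each $C\in\Lambda$ there is then a unique derivation $\delta_C$ of $\bK$ over $\bC(x)$ with $\theta_j(\delta_C)=C_j$. The closed forms \eqref{eq:span} take constant values on $\partial$ and on the $\delta_C$, so they vanish on their commutators. Hence all these derivations commute.

The Taylor map $\cT h=\sum_k\delta_C^kh/k!$ is a ring homomorphism from $\bK$ to the power series in $C\in\Lambda$ with coefficients in $\bC((x))$. It fixes $x$, commutes with $\partial$, and turns the derivations $\delta_C$ into directional derivatives. Integrating $\theta_j(\delta_C)=C_j$ gives
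$$\cT f_j=f(\cT t_j)+C_jv(\cT t_j).$$
Thus $\cT$ sends our solution to a solution of the \emph{deformed system}, which is \eqref{eq:sys1}--\eqref{eq:sys2} with $f_j=f(t_j)+C_jv(t_j)$.\\

\noindent{\bf The deformed system.}
Let $C$ now be a formal variable in the whole of $\bC^6$. By the implicit function theorem, the deformed system has a unique solution in $\bC((x))[[C]]$ which reduces to ours at $C=0$. We denote its roots by $\tilde u_j=x\tilde t_j$. By uniqueness, $\tilde t_j=\cT t_j$ on $\Lambda$. We use the coordinates
$$C_j=x\sum_{k=0}^5\tau_k\zeta^{jk}.$$
The \emph{odd subspace} is given by $\tau_0=\tau_2=\tau_4=0$, and the \emph{even subspace} by $\tau_1=\tau_3=\tau_5=0$.

\begin{lemma}\label{lem:deformed}
We have $\tilde u_j\in\bC[[x,\tau]]$, and
\begin{equation}\label{eq:roots}
\tilde u_j=\zeta^j\Bigl(1-\frac x3\bigl(\Sigma_0+\zeta^{3j}\Sigma_1+\zeta^{4j}\Gamma_0+\zeta^j\Gamma_1\bigr)\Bigr)+O(x^2),
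\end{equation}
where $\Sigma_0,\Sigma_1,\Gamma_0,\Gamma_1\in\bC[[\tau]]$ satisfy
\begin{equation}\label{eq:restr}
(\Sigma_0,\Sigma_1,\Gamma_0,\Gamma_1)=
\begin{cases}\kappa(\tau_1\tau_3/c)\,(0,\tau_3,0,\tau_1)&\text{on the odd subspace,}\\ s_0\,(\tau_0,0,\tau_4,0)&\text{on the even subspace.}\end{cases}
\end{equation}
In particular these four series are linearly independent over $\bC$ and vanish at $\tau=0$. Up to a combination of $1,\zeta^{2j},\zeta^{3j},\zeta^{5j}$ with coefficients independent of $j$, the coefficient of $x^2$ in $\tilde u_j^2$ is
\begin{equation}\label{eq:second}
\zeta^{4j}\Bigl(\frac{\Gamma_0^2+\Gamma_1^2}9+\frac{(s_1-s_3)^2\tau_4^2}{12}\Bigr)+\frac29\,\zeta^j\,\Gamma_0\Gamma_1 .
\end{equation}
\end{lemma}

\begin{proof}
In the deformed system put $R=x\hat R$, $\Sigma=x\hat\Sigma$, $Q=\hat Q/x$, $\Gamma=\hat\Gamma/x$ and $f_j=\hat f_j/x$. The equations \eqref{eq:sys1} keep their form. The first two equations of \eqref{eq:sys2} become
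$$\hat R=\sum_j\tilde u_j\Pi_j\hat f_j,\qquad\hat Q=xU+\frac1c\,U\Bigl(\sum_j\tilde u_j^3\Pi_j\hat f_j\Bigr)U,$$
with
$$\Phi(u)=\sigma-xu\hat\Gamma-u^3U,\qquad U=(1-x\hat\Sigma)^{-1},\qquad\hat f_j=\tilde u_j^2\sum_k\tau_k\zeta^{jk}+O(x^2).$$
No negative power of $x$ remains. At $x=\tau=0$ the Jacobian is block triangular in the order $\tilde u_j,\hat R,\hat Q,Z,\hat\Sigma,\hat\Gamma$, and invertible. So there is a solution in $\bC[[x,\tau]]$, and by uniqueness it is the one considered above.

At $x=0$ we have $\tilde u_j=\zeta^j$ and $\Pi_j=(\sigma+\zeta^{3j})/6$. Hence
$$\hat R=\tau_0+\tau_3\sigma,\qquad c\hat Q=\tau_4+\tau_1\sigma,\qquad Z=\kappa\bigl(\tau_3(\tau_1+\tau_4\sigma)/c\bigr),$$
$$\hat\Sigma=\tau_0s+\tau_3\sigma Z,\qquad\hat\Gamma=\tau_4s+\bigl(Z(\tau_4+\tau_1\sigma)\bigr)^o .$$
Define $\Sigma_k=\frac12\Tr(\sigma^k\hat\Sigma)$ and $\Gamma_k=\frac12\Tr(\sigma^k\hat\Gamma)$ at $x=0$, for $k=0,1$. This gives \eqref{eq:restr}. By Jacobi's formula, a variation $d\Phi$ of the coefficients of $\Phi$ moves its roots by
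\begin{equation}\label{eq:jacobi}
du_j/u_j=\Tr\bigl(\Pi_j\,d\Phi(u_j)\bigr).
\end{equation}
Taking $d\Phi=-xu\hat\Gamma-xu^3\hat\Sigma$ gives \eqref{eq:roots}.

For \eqref{eq:second}, regard $\tilde u_j$ as a power series in the entries of $x\hat\Gamma$ and $U-1$. Replacing $u$ by $\zeta^2u$ in $\Phi$ has the same effect as replacing $\hat\Gamma$ by $\zeta^2\hat\Gamma$. So the part of $\tilde u_j^2$ of degree $k$ in $x\hat\Gamma$ is a combination of $\zeta^{(k+2)j}$ and $\zeta^{(k+5)j}$. Modulo $x^3$, the terms in $\zeta^{4j}$ and $\zeta^j$ come from $k=2$ only. They can thus be computed with $U=1$ and with the value $\hat\Gamma=\tau_4s+\Gamma_1\sigma$ at $x=0$. The equation $\det\Phi=0$ is then
$$(u^3+xu\Gamma_0)^2=(1-xu\Gamma_1)^2+x^2u^2\chi^2,\qquad\chi=(s_1-s_3)\tau_4/2 .$$
Put $u=\zeta^j\mathsf u$ and $\epsilon=x(\zeta^{4j}\Gamma_0+\zeta^j\Gamma_1)$. Taking square roots gives $\mathsf u^3+\epsilon\mathsf u=1+\frac12x^2\zeta^{2j}\chi^2+O(x^3)$. Therefore
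$$\mathsf u^2=1-\tfrac23\epsilon+\tfrac19\epsilon^2+\tfrac13x^2\zeta^{2j}\chi^2+O(x^3),$$
which is \eqref{eq:second}.
\end{proof}

We now show that all six constants can be varied. Three of them are obtained from the undeformed solution, and varying these three gives the other three.

\begin{proposition}\label{prop:six}
We have $\Lambda=\bC^6$, so $\theta_0,\dots,\theta_5$ is a basis of $\Omega_{\bK/\bC(x)}$. Let $\delta_0,\dots,\delta_5$ be the dual derivations. Then $\omega_e(\delta_j)\in x\bC[[x]]$ for all $e$ and $j$. If $\omega_e(\delta_j)=\omega_{\bar e}(\delta_j)=0$ for all $j$, then $e=0$.
\end{proposition}

\begin{proof}
Let $w(t)=t^{-1}+\frac{1+c}3t^{-3}+O(t^{-5})$ be the primitive of $-\omega$ at infinity. By \eqref{eq:roots},
\begin{equation}\label{eq:abel}
\sum_je_jw(\tilde t_j)=\hat e_5x+\frac{x^2}3\bigl(\hat e_5\Sigma_0+\hat e_2\Sigma_1+\hat e_3\Gamma_0+\hat e_0\Gamma_1\bigr)+O(x^3)
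\end{equation}
in $\bC[[x,\tau]]$. On $\Lambda$, the derivative of the left side in a direction $C\in\Lambda$ is $-\cT(\omega_e(\delta_C))$.

Let $e\in\mathcal E$. Then $\eta_e$ is exact, so $\omega_e=\omega_{\bar e}=0$ in $\Omega_{\bK/\bC}$ by Lemma \ref{lem:periods}(a). Evaluating on $\partial$ shows that $\sum e_jw(t_j)$ and $\sum\bar e_jw(t_j)$ are constant. The undeformed solution has $U=1+O(x^3)$ and $\Gamma=cs+O(x^3)$. By \eqref{eq:jacobi}, $u_j=\zeta^j(1-\frac13cs_0\zeta^{4j}x^2)+O(x^3)$, and so
$$w(t_j)=\zeta^{5j}x+\frac{1+c+cs_0}3\,\zeta^{3j}x^3+O(x^4).$$
It follows that $\hat e_5=\hat e_3=0$, and from $\bar e$ that $\hat e_1=0$. As $e\in\mathcal E$ was arbitrary, $\Lambda$ contains the odd subspace.

Since $\omega_e=0$, the series \eqref{eq:abel} does not depend on $\tau$ on the odd subspace. By \eqref{eq:restr} and $\kappa\ne0$ we get $\hat e_2=\hat e_0=0$, and from $\bar e$ we get $\hat e_4=0$. Thus $\mathcal E=0$ and $\Lambda=\bC^6$.

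The $\tau_k$ are linear in $C/x$, so differentiating \eqref{eq:abel} in $C_j$ at $C=0$ gives $\omega_e(\delta_j)=O(x)$. If all the $\omega_e(\delta_j)$ vanish, \eqref{eq:abel} does not depend on $\tau$. Lemma \ref{lem:deformed} then gives $\hat e_0=\hat e_2=\hat e_3=\hat e_5=0$. The same condition on $\bar e$ gives $\hat e_4=\hat e_1=0$.
\end{proof}

\noindent{\bf Variation of the resolvent.}
It remains to see that $W$ depends on all six constants. Its variations can be computed exactly.

\begin{lemma}\label{lem:variation}
For each $j$ we have $3c\,\delta_j\Tr Q=-x\,v_j\,\partial t_j/t_j$.
\end{lemma}

\begin{proof}
In the variable $t$ we have $\Phi=\sigma-t\,\xi\Gamma-t^3\xi U$, and \eqref{eq:jacobi} holds for the roots $t_j$ with the same matrices $\Pi_j$. By \eqref{eq:sys2},
$$\xi\sum_jt_j\Pi_jf_j=R,\qquad\xi\sum_jt_j^3\Pi_jf_j=c\,U^{-1}(Q-U)U^{-1}.$$
Using $dU=U\,d\Sigma\,U$, we obtain in $\Omega_{\bK/\bC}$
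$$-\sum_jf_j\frac{dt_j}{t_j}=\Tr(R\,d\Gamma)+c\Tr\bigl((Q-U)\,d\Sigma\bigr)+\bigl(\Tr(R\Gamma)-c\Tr(\Sigma Q)+c\Tr Q-2c\bigr)\frac{d\xi}\xi .$$
Let $Y=QR^o$. From \eqref{eq:sys1} we get $\Tr(R\Gamma)=c\Tr(\Sigma Q)$, and
$$\Tr(R\,d\Gamma)+c\Tr(Q\,d\Sigma)=c\,d\Tr(sR^dQ^d+YZ)+c\Tr(Y\,dZ).$$
The form $\Tr(Y\,dZ)$ is closed. Indeed, if $m_0=1$ then $Z=b$ is constant. If $m_0>1$ then $\lambda^2-(Z+1)^2$ is invertible, and $Y$ is a rational function of $Z$ with constant scalar coefficients. The form $\Tr(U\,d\Sigma)=d\log\det U$ is closed as well. Taking the exterior derivative and using \eqref{eq:df} gives
$$-\sum_jv_j\,\theta_j\wedge\frac{dt_j}{t_j}=3c\;d\Tr Q\wedge\frac{dx}x .$$
We evaluate both sides on $(\delta_j,\partial)$.
\end{proof}

\begin{proposition}\label{prop:indep}
The series $\delta_0\Tr Q,\dots,\delta_5\Tr Q$ are linearly independent over $\bC$.
\end{proposition}

\begin{proof}
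Suppose that $\sum e_j\delta_j\Tr Q=0$. In the coordinates $(x,\tau)$, the operator $-x\partial$ at fixed $C$ is $\Theta=\sum_k\tau_k\partial_{\tau_k}-x\partial_x$. It multiplies a monomial $x^{-k}\tau^\alpha$ by $k+|\alpha|$. We apply $\cT$ and Lemma \ref{lem:variation}. Since $v(\tilde t_j)=\tilde t_j^2-(1+c)+O(x^2)$ and $\Theta\tilde t_j/\tilde t_j=1+O(x)$, we find
$$0=\sum_je_jv(\tilde t_j)\frac{\Theta\tilde t_j}{\tilde t_j}=\frac12\,\Theta\Bigl(x^{-2}\sum_je_j\tilde u_j^2\Bigr)-(1+c)\hat e_0+O(x).$$
The coefficient of $x^{-2}$ gives $\hat e_2=0$. By \eqref{eq:roots}, the coefficient of $x^{-1}$ then gives $\hat e_5\Sigma_1+\hat e_0\Gamma_0+\hat e_3\Gamma_1=0$, so $\hat e_5=\hat e_0=\hat e_3=0$. The expression \eqref{eq:second} has no constant term, so the coefficient of $x^0$ gives
$$\hat e_4\Bigl(\frac{\Gamma_0^2+\Gamma_1^2}9+\frac{(s_1-s_3)^2\tau_4^2}{12}\Bigr)+\frac29\,\hat e_1\Gamma_0\Gamma_1=0 .$$
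Restricting to the odd subspace gives $\hat e_4=0$. Finally $\hat e_1=0$, because $\Gamma_0\Gamma_1\ne0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
By \eqref{eq:WQ}, the differential field $\bK$ contains $W$ and its derivatives. By Proposition \ref{prop:six} it has transcendence degree six over $\bC(z)$. This proves (1).

By Proposition \ref{prop:indep}, the Wronskian $\det(\partial^i\delta_j\Tr Q)_{0\le i,j\le5}$ is non-zero. As $\partial$ and $\delta_j$ commute, the forms $d(\partial^i\Tr Q)$, $0\le i\le5$, are a basis of $\Omega_{\bK/\bC(x)}$. So $W,\dots,W^{(5)}$ is a transcendence basis of $\bK$ over $\bC(z)$.

In particular $\bK$ is algebraic over the differential field generated by $z$ and $W$. It therefore embeds in an algebraic closure of the field of meromorphic functions on the disc, whose constants are $\bC$. We work in this closure and adjoin $x$ to the tower. To prove (2), we show by induction along the tower that the $\theta_j$ are linearly independent in $\Omega_{\bK\bL/\bL}$, where $\bL$ is the current field. This holds for $\bL=\bC(x)$, and algebraic steps preserve it.

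Consider a step $\bL'=\bL(Y)$, where $Y$ is a fundamental matrix of a linear system over $\bL$. By Kolchin's theorem, its Picard--Vessiot ring is the coordinate ring of a torsor under the differential Galois group \cite[Section 1.4]{vdPS}. After a finite extension of $\bL$ and a change of basis, we may thus assume that $Y$ is a generic point over $\bL$ of a connected complex linear algebraic group $\mathcal G$. Let $\bM=\bK\bL'$. The kernel of $\Omega_{\bM/\bL}\to\Omega_{\bM/\bL'}$ is spanned by the left-invariant forms of $\mathcal G$, that is by the entries of $Y^{-1}dY$. These are horizontal, because $(\partial Y)Y^{-1}$ has entries in $\bL$.

Suppose that the $\theta_j$ become dependent in $\Omega_{\bM/\bL'}$. By Ax's argument, there is $e\ne0$ such that $\theta_e$ equals a left-invariant form in $\Omega_{\bM/\bL}$. This form is closed, so it vanishes on the derived Lie algebra of $\mathcal G$. It therefore comes from $\mathcal G/[\mathcal G,\mathcal G]$, which is a product of additive and multiplicative groups. Hence $\theta_e=dh+\beta$, with $\beta$ logarithmic and horizontal.

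Then $\eta_e+\beta$ is exact, and Lemma \ref{lem:periods}(b) gives
$$\beta=-\gamma\omega_e=-\sum_j\gamma\,\omega_e(\delta_j)\,\theta_j .$$
In $\Omega_{\bM/\bL}$ the $\theta_j$ are horizontal, and independent by the induction hypothesis. So the coefficients $\gamma\omega_e(\delta_j)$ are constants. They lie in $x\bC[[x]]$ by Proposition \ref{prop:six}, hence they vanish. Thus $\beta=0$ and $\eta_e$ is exact. Lemma \ref{lem:periods}(a) now gives $\omega_e=\omega_{\bar e}=0$ in $\Omega_{\bM/\bL}$, that is $\omega_e(\delta_j)=\omega_{\bar e}(\delta_j)=0$ for all $j$. By Proposition \ref{prop:six}, $e=0$. This contradiction proves (2).

The last assertion follows, since a series is holonomic exactly when its coefficients satisfy a non-trivial linear recurrence with polynomial coefficients. \qed

\begin{remark}
The triple $V_{AB_1},V_{AB_2},V_{AB_3}$ is uncovered for every $m\ge2$. At $m=1$ the three marginals coincide. As $m\to\infty$ at fixed $c$, the covariances $\rho_{ij}$, $i\ne j$, tend to zero and the law tends to $\mathrm{MP}_c^{\boxtimes3}$. Along this family the resolvent is thus algebraic only at the two ends.

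The criterion is not a matter of the number of legs. The lists $(B_1,B_2)$, $(B_3,B_2)$, $(B_3,B_4)$ are covered, so they give an algebraic resolvent on a six-partite tensor. On the four-partite tensor of \cite{Dar}, the triple $V_{AB},V_{AC},V_{AB}$ is already uncovered.
\end{remark}

Theorem \ref{thm:main} does not exclude formulas which use implicit functions. Proposition \ref{prop:system} is such a formula, and its only non-algebraic ingredient is $f$, which is elementary for $c=1$ and is given by an elliptic integral for $c\ne1$.

\begin{thebibliography}{vdPS03}

\bibitem[AS16]{AS} G. Akemann and E. Strahov. Dropping the independence: singular values for products of two coupled random matrices. \emph{Comm. Math. Phys.} 345, 2016.

\bibitem[And14]{And} G. W. Anderson. Preservation of algebraicity in free probability. arXiv:1406.6664.

\bibitem[Ax71]{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.

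\bibitem[BMS17]{BMS} S. Belinschi, T. Mai and R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732, 2017.

\bibitem[Bia98]{Bia} P. Biane. Processes with free increments. \emph{Math. Z.} 227, 1998.

\bibitem[BC15]{BC} M. Bousquet-M\'elou and J. Courtiel. Spanning forests in regular planar maps. \emph{J. Combin. Theory Ser. A} 135, 2015.

\bibitem[BK77]{BK} W. D. Brownawell and K. K. Kubota. The algebraic independence of Weierstrass functions and some related numbers. \emph{Acta Arith.} 33, 1977.

\bibitem[Dar19]{Dar} S. Dartois. Asymptotic resolvents of a product of two marginals of a random tensor. arXiv:1907.08348.

\bibitem[DLN18]{DLN} S. Dartois, L. Lionni and I. Nechita. On the joint distribution of the marginals of multipartite random quantum states. arXiv:1808.08554.

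\bibitem[GP17]{GP} S. Garrabrant and I. Pak. Words in linear groups, random walks, automata and P-recursiveness. \emph{J. Comb. Algebra} 1, 2017.

\bibitem[JK25]{JK} R. Jaoui and J. Kirby. Integration in finite terms and exponentially algebraic functions. arXiv:2510.26248.

\bibitem[NSS02]{NSS} A. Nica, D. Shlyakhtenko and R. Speicher. Operator-valued distributions. I. Characterizations of freeness. \emph{Int. Math. Res. Not.}, 2002.

\bibitem[PT22]{PT} J. Pila and J. Tsimerman. Ax--Schanuel and exceptional integrability. arXiv:2202.04023.

\bibitem[vdPS03]{vdPS} M. van der Put and M. F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\bibitem[Ros69]{Ros} M. Rosenlicht. On the explicit solvability of certain transcendental equations. \emph{Publ. Math. IH\'ES} 36, 1969.

\bibitem[Shl96]{Shl} D. Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. \emph{Int. Math. Res. Not.}, 1996.

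\bibitem[SS15]{SS} D. Shlyakhtenko and P. Skoufranis. Freely independent random variables with non-atomic distributions. \emph{Trans. Amer. Math. Soc.} 367, 2015.

\bibitem[SZ19]{SZ} G. L. F. Silva and L. Zhang. Large $n$ limit for the product of two coupled random matrices. arXiv:1908.05708.

\end{thebibliography}

\end{document}
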